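# Multi-Objective Kinodynamic Motion Planning with Square-Root Pruning Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse tree planners approximate a Pareto front by letting a few representative nodes stand in for all others. In the near-optimality theorem for poSST, due to Razzaq, Theurkauf, Ahmed and Lahijanian, pruning at resolution $\rho$ costs $O(k\rho)$ on a plan with $k$ segments, and the plan must have dynamic clearance, a controllability property. We give a pruning rule that costs $O(\rho\sqrt{k\log(1/\rho)})$ and needs no controllability. The bound holds for Lipschitz dynamics and running costs over a bounded horizon, against plans whose clearance from obstacles and from the goal boundary is at least the error. With $d$ states and $N$ objectives, accuracy $\varepsilon$ takes $\tilde O((\sqrt k/\varepsilon)^{d+N-1})$ nodes per tree layer. For $k\le1/\varepsilon$, we prove that this is optimal up to logarithms among deterministic hereditary pruning rules, a class that includes pruning by any fixed dominance relation. An anytime version converges at an explicit polynomial rate to the Pareto front of all positive-clearance plans, with arbitrary measurable controls.

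## I. Introduction

A robot that trades time against energy or risk needs the range of available compromises. Under kinodynamic constraints, a common way to find them is to grow a tree by simulating controls forward. Such a tree grows exponentially with its depth, so most nodes must be discarded. Each time a useful node is replaced by a neighbor, a small error is made. The way these errors add up determines how sparse the tree can be.

Stable Sparse-RRT (SST) [2] keeps the cheapest node near each *witness* state. Razzaq et al. [1] extend it to several objectives by keeping a sparse non-dominated set instead. Their main theorem bounds the excess cost of the resulting planner, poSST, by the sparsity parameters times the number $k$ of segments. Kino-PAX$^+$ [3] has a bound of the same form, and the stochastic multi-objective planner of [4] also allows each replacement a full witness diameter. Moncton and Frew [5] repair a gap in the SST argument, still assuming dynamic clearance. For a single cost, state–cost search [6] and grid refinement [7] are asymptotically optimal. Deshpande and How [8] obtain finite-sample guarantees for differentially flat systems, using spare control authority to cancel errors.

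Outside tree planning, unbiased rounding is known to accumulate slowly. It underlies Markov-chain and semi-Lagrangian schemes [9], [10], and grid methods of this kind have been applied to multi-objective control [11]. These methods interpolate values and evaluate the dynamics at grid states. On graphs, Ashvinkumar [12] approximates restricted shortest paths in near-linear time with a dynamic program over random clock ticks, and retrieves a path using a potential. A motion tree has an added constraint: its nodes must be states that were actually reached, so they cannot be rounded or averaged.

Our approach is to round the witnesses and leave the nodes exact. A witness may be represented by a node many cells away, and it chooses that node by trading cost against distance. We call the planner proxSST. Writing $n=d+N-1$, our contributions are as follows.

- **Square-root error.** For Lipschitz dynamics and running costs, a bounded horizon, and sufficient obstacle and goal clearance, the pruning error is $O(\rho\sqrt{k\log(1/\rho)})$ (Theorem 1).
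- **Convergence with a rate.** Against plans with arbitrary measurable controls, fixed positive clearance and bounded duration, the error after $P$ propagations is at most $P^{-1/\alpha+o(1)}$. Here $\alpha=1+m+3n/2$ and $m$ is the control dimension (Theorem 2).
- **A matching lower bound.** For large $k\le1/\varepsilon$, every deterministic hereditary rule needs $\tilde\Omega((\sqrt k/\varepsilon)^n)$ nodes per layer in the worst case, even for an integrator in an empty box (Theorem 3).

The hyperbolic-cosine potential we use comes from vector balancing and martingale inequalities [13], [14]. We apply it as a pessimistic estimator [15]. The paper is theoretical and reports no experiments.

## II. Problem Formulation

The robot obeys $\dot x=f(x,u)$, with $x\in\mathbb R^d$ and $u$ in a compact set $\mathbb U\subset\mathbb R^m$. It starts at $x_0$ in a bounded free space $\mathbb X_f$, which contains the goal region $\mathbb X_G$. A trajectory $\pi$ has $N\ge2$ costs
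$$c_i(\pi)=\int\ell_i(x(t),u(t))\,dt .$$
Norms are Euclidean unless marked.

**Assumption 1.** Each $\ell_i$ is non-negative. The map $F=(f,\ell_1,\dots,\ell_N)$ satisfies $\|F\|\le M$ and
$$\|F(x,u)-F(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\| .$$

This cost model differs from that of [1], where costs are additive functionals that are Lipschitz in the uniform norm. It includes time, control effort, path length and the Gaussian line integral used in [1]. It does not include their non-additive minimum-clearance objective.

**Definition 1 (Clear plan).** A *plan* is a trajectory from $x_0$, driven by a measurable control, that stays in $\mathbb X_f$ and ends in $\mathbb X_G$. It is *$\delta$-clear* if the closed $\delta$-ball about each of its states lies in $\mathbb X_f$ and the one about its final state lies in $\mathbb X_G$.

**Definition 2 (Cover).** A set of plans *$\varepsilon$-covers* a family $\mathcal P$ if, for each $\pi^*\in\mathcal P$, it contains a plan $\pi$ with $c_i(\pi)\le c_i(\pi^*)+\varepsilon$ for all $i$.

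A cover approximates every Pareto-optimal member of $\mathcal P$, including those on non-convex parts of the front.

**Definition 3 (Library plan).** A *primitive* is a control signal of finite duration. Given finite sets of primitives $\mathcal U_1,\dots,\mathcal U_k$, called *libraries*, a *library plan* is a plan that applies one primitive from each of $\mathcal U_1,\dots,\mathcal U_l$ in turn, for some $l\le k$.

A *layered tree* has the root as layer $0$. Layer $j$ is formed by applying $\mathcal U_j$ to layer $j-1$, removing edges that leave $\mathbb X_f$, and pruning. Its output consists of the paths to retained nodes in $\mathbb X_G$.

**Problem 1 (Sparse Pareto planning).** Keeping as few nodes per layer as possible, $\varepsilon$-cover the $\varepsilon$-clear library plans with duration at most $T$ and all costs at most $B$.

*Approach Overview.* We first bound the loss caused by pruning, for arbitrary libraries. We then choose libraries that approximate all controls. Finally, we construct libraries that defeat any substantially sparser hereditary rule. Asymptotic notation treats $d,m,N,T,B$ and the system as fixed, and a tilde hides logarithmic factors.

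## III. Preliminaries

### A. The Guarantee for poSST

poSST uses witness balls of radius $\delta_s$ and cost resolutions $\varepsilon_i$. Let $\pi^*$ be a Pareto-optimal plan with obstacle and dynamic clearance $\delta>2\delta_s$, divided into $k$ segments. Dynamic clearance means that the endpoints of a segment can be moved by $\delta$ and still be joined by a nearby trajectory. The proof of [1, Theorem 3] gives the limiting bound
$$c_i(\pi)\le c_i(\pi^*)+k\,(K_{c,i}\,\delta+\varepsilon_i),\tag{1}$$
where $K_{c,i}$ is the Lipschitz constant of $c_i$. To certify accuracy $\varepsilon$ from (1), all resolutions must be of order $\varepsilon/k$. This permits on the order of $(k/\varepsilon)^n$ representatives.

### B. Limitations of Cell-Wise Dominance

A loss linear in $k$ does occur when nodes in a cell are compared by cost alone. Take an integrator on the line with $x_0=0$ and cells $[i\rho,(i+1)\rho)$. Use two primitives, with displacements $\rho$ and $3\rho/2$, where the first is cheaper in every objective.

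The two children of the node at $j\rho$ share a cell, so only the shorter step survives. After $k$ layers the tree has reached $k\rho$, although $3k\rho/2$ is reachable. A better bound therefore requires a different pruning rule.

## IV. Pareto-Optimal Planning with Proximal Witnesses

A node $v$ stores its exact state $x(v)$ and costs $c_i(v)$. Its *key* omits the last cost:
$$z(v)=(x(v),c_1(v),\dots,c_{N-1}(v))\in\mathbb R^n .$$
In each layer, the witnesses are the points of the lattice $z(\text{root})+\rho\mathbb Z^n$. For $0<\rho\le B$, set
$$\Lambda=\ln\frac{4B}{\rho},\qquad r=2\rho\sqrt{nk\Lambda},\qquad a_j=\rho\,e^{-\Lambda j/k},\qquad \varphi(w)=\cosh\frac{2\Lambda\|w\|}{r}.$$
A witness $s$ in layer $j$ ranks nodes by
$$\mathrm{score}_j(v,s)=c_N(v)+a_j\,\varphi(z(v)-s).$$
It keeps one representative $\mathrm{rep}_j(s)$. Ties are broken by a fixed order on state–cost vectors.

**Algorithm 1: proxSST**$(\mathcal U_1,\dots,\mathcal U_k,\rho,B)$

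1. Make the root the representative of the witness $z(\text{root})$ in layer $0$.
2. For $j=1,\dots,k$, for each witness $s$ that has a representative $v=\mathrm{rep}_{j-1}(s)$, and for each primitive in $\mathcal U_j$:
   - (a) Propagate $v$ to a child $v'$. Discard $v'$ if its edge leaves $\mathbb X_f$ or one of its costs exceeds $2B$.
   - (b) Offer $v'$ to the $2^n$ corners $s'$ of the lattice cell that contains $s+z(v')-z(v)$.
   - (c) Admit an offer if $\|z(v')-s'\|\le r$. Let $\mathrm{rep}_j(s')$ be the admitted node of least score so far.
3. Return the non-dominated plans among the representatives in $\mathbb X_G$.

Step 2(b) moves the witness by the same increment as its node and then rounds the witness. The dynamics are only simulated forward from tree nodes, and the algorithm does not use $M$, $K_x$ or $K_u$.

We also consider the *broadcast variant*, in which step 2(b) offers $v'$ to every witness. All our upper bounds on error, nodes and propagations hold for both variants.

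## V. Analysis

This section states the guarantees. The proofs are in the appendix.

### A. Near-Optimality of proxSST

The weights $a_j$ decrease fast enough to absorb one unbiased rounding per layer.

**Lemma 1.** Let $w\in\mathbb R^n$.

1. If $\xi$ is a random vector with mean zero and $\|\xi\|\le\rho\sqrt n$, then $a_{j+1}\,\mathbb E\,\varphi(w+\xi)\le a_j\,\varphi(w)$.
2. If $j\le k$ and $a_j\varphi(w)\le2B$, then $\|w\|\le r$.

**Theorem 1 (Square-root pruning error).** Let Assumption 1 hold, let $\mathbb X_f$ lie in an axis-parallel cube of side $2B$, and let $0<\rho\le B$. Suppose that
$$E:=4\,e^{K_xT}\rho\,\sqrt{n\,k\,\ln(4B/\rho)}\ \le\ B.\tag{2}$$
Then, for any libraries, proxSST keeps at most $(4B/\rho)^n$ representatives per layer. Its output $E$-covers the $E$-clear library plans with duration at most $T$ and costs at most $B$.

Choosing $\rho$ so that $E\le\varepsilon$ solves Problem 1 with
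$$O\Big(\big(k\,\varepsilon^{-2}\ln(k/\varepsilon)\big)^{n/2}\Big)\tag{3}$$
nodes per layer. Unlike poSST, our tree is layered, so its total size is $\tilde O(k^{1+n/2}\varepsilon^{-n})$. For $n\ge3$ this is smaller than $(k/\varepsilon)^n$ by a power of $k$. The comparison is at a fixed horizon: (2) contains the factor $e^{K_xT}$ because the robot is not assumed able to steer back to the reference.

The counterpart of (1) for randomly sampled controls follows.

**Corollary 1 (Asymptotic near-Pareto-optimality).** In the setting of Theorem 1, let $\gamma>0$ satisfy $E+\gamma\le B$. Draw control–duration pairs independently from a distribution with full support on $\mathbb U\times[0,T_{\rm prop}]$, and let every library consist of the first $S$ pairs.

Consider the $(E+\gamma)$-clear plans that have at most $k$ constant-control segments, each lasting at most $T_{\rm prop}$, with total duration at most $T$ and costs at most $B-\gamma$. Almost surely, for all large $S$, the output $(E+\gamma)$-covers all of them.

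These guarantees concern costs. The returned plan need not follow the route of $\pi^*$, and [5] shows that this can fail for SST as well.

### B. Asymptotic Pareto Optimality

To compete with arbitrary controls, let $h=T/k$ and let $\mathbb U_0\subset\mathbb U$ be an $\eta$-net with $O(\eta^{-m})$ points. The *uniform library* applies each $u\in\mathbb U_0$ for time $h$. We need an auxiliary first-order discretization estimate, of the type studied by Sandberg [16]. We derive it from the Bárány–Grinberg theorem [17].

**Lemma 2.** Under Assumption 1, let
$$\Delta=e^{K_xT}\big((4(d+N)+2K_xT+1)Mh+K_uT\eta\big).$$
For every trajectory $\pi^*$ from $x_0$ of duration at most $T$, some sequence of at most $k$ uniform primitives stays within $\Delta$ of $\pi^*$. Its final state and costs are within $\Delta$ of those of $\pi^*$.

The anytime planner proxSST$^*$ runs Algorithm 1 with uniform libraries in rounds $i=1,2,\dots$, using
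$$k=2^i,\qquad\eta=2^{-i},\qquad\rho=2^{-3i/2},\qquad T=B=\sqrt i .$$
It keeps the non-dominated plans found so far.

**Theorem 2 (Convergence rate).** Let Assumption 1 hold, fix $T_0>0$, and let $\alpha=1+m+3n/2$.

1. For small $\varepsilon$ and suitable parameters, proxSST $\varepsilon$-covers all $\varepsilon$-clear plans of duration at most $T_0$ using $O(\varepsilon^{-\alpha}\ln^{n/2}(1/\varepsilon))$ propagations.
2. For every $\delta>0$, as $P\to\infty$, the output of proxSST$^*$ after $P$ propagations $P^{-1/\alpha+o(1)}$-covers all $\delta$-clear plans of duration at most $T_0$.

In particular, the excess cost tends to zero at every Pareto point that is a limit of costs of positive-clearance plans.

### C. Limitations of Hereditary Pruning

We now show that no other fixed notion of dominance improves substantially on (3). Identify each node with its state–cost vector.

**Definition 4 (Hereditary rule).** A *pruning rule* assigns to each layer $j$ and each finite set $\mathcal C\subset\mathbb X_f\times\mathbb R^N_{\ge0}$ a retained subset $R_j(\mathcal C)\subseteq\mathcal C$. It may depend on the system, the goal, $k$ and $\varepsilon$, but not on the libraries. Its *width* is $\sup_{j,\mathcal C}|R_j(\mathcal C)|$. It is *hereditary* if
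$$\mathcal C'\subseteq\mathcal C\quad\Longrightarrow\quad R_j(\mathcal C)\cap\mathcal C'\subseteq R_j(\mathcal C').$$

Heredity says that adding competitors never rescues a node. It is Chernoff's condition from choice theory [18]. The following rules satisfy it:

- dropping a node exactly when another candidate beats it under a fixed binary relation;
- keeping the best few nodes under each of several fixed rankings;
- any rule with $R_j(\mathcal C\cup\mathcal C')=R_j(R_j(\mathcal C)\cup\mathcal C')$, so that incremental and batch pruning agree [19].

The broadcast variant of proxSST is hereditary, since a node that wins at a witness still wins when competitors are removed.

**Theorem 3 (Lower bound).** For every $d\ge1$ and $N\ge2$ there are constants $k_0,B,\kappa>0$, a box $\mathbb U\subset\mathbb R^d\times\mathbb R^N_{\ge0}$ and a point $x_G$ with the following property.

Let $k_0\le k\le1/\varepsilon$. Take $F(x,u)=u$, $x_0=0$ and $\mathbb X_f=[-B,B]^d$, and let $\mathbb X_G$ be the closed $\varepsilon$-ball about $x_G$. For every hereditary rule of width
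$$W\le\kappa\left(\frac{k}{\varepsilon^2\ln k}\right)^{n/2},$$
there are libraries $\mathcal U_1,\dots,\mathcal U_k$ on which its output fails to $\varepsilon$-cover the $\varepsilon$-clear library plans with duration at most $3$ and costs at most $B$.

Together, Theorems 1 and 3 show that in this range of $k$ the least worst-case width of a hereditary rule for Problem 1 is
$$\tilde\Theta\big((\sqrt k/\varepsilon)^{\,d+N-1}\big).$$

## VI. Conclusion

For Lipschitz running costs over a bounded horizon, choosing representatives by cost and distance reduces the growth of pruning error from $k$ to $\sqrt k$, up to a logarithm. It also replaces dynamic clearance by geometric clearance. For $k\le1/\varepsilon$, the resulting sparsity is optimal up to logarithms among deterministic hereditary rules.

The lower bound does not cover rules that use randomness, node ancestry or order of arrival. It also does not show that the exponent $\alpha$ is optimal among all planners. We leave open how narrow a forward tree can be under such rules.

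## Appendix

### A. Proof for Lemma 1

Put $\beta=2\Lambda/r$ and $b=\beta\rho\sqrt n$, so that $b^2=\Lambda/k$. For part 1 we must show $\mathbb E\,\varphi(w+\xi)\le e^{b^2}\varphi(w)$.

For $t\in[0,1]$ we have $\varphi(w+t\xi)\le e^{tb}\varphi(w)$. This settles the case $b\ge1$.

Suppose $b<1$. The function $\varphi$ is smooth. Its Hessian has the radial eigenvalue $\beta^2\cosh(\beta\|w\|)$ and the tangential eigenvalue $\beta\sinh(\beta\|w\|)/\|w\|$, and both are at most $\beta^2\varphi(w)$. The linear term in Taylor's formula has mean zero, so
$$\frac{\mathbb E\,\varphi(w+\xi)}{\varphi(w)}\le1+\int_0^1(1-t)\,b^2e^{tb}\,dt=e^b-b\le1+b^2\le e^{b^2}.$$

For part 2, we have $a_j\ge\rho e^{-\Lambda}$. Hence $e^{\beta\|w\|}\le2\varphi(w)\le4Be^{\Lambda}/\rho=e^{2\Lambda}$, which gives $\|w\|\le r$. ∎

### B. Proof for Theorem 1

Note that $E=2re^{K_xT}$ and $\rho\le r\le B/2$. The keys of retained nodes lie in a cube of side $2B$. Represented witnesses therefore lie in a cube of side $3B$, which contains at most $(3B/\rho+1)^n\le(4B/\rho)^n$ lattice points.

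Fix a reference plan as in the statement, with $l\le k$ primitives. Let $t_j$, $z_j^*$ and $c_j^*$ be its elapsed time, key and last cost after $j$ primitives. Put $b_j=2r(e^{K_xt_j}-1)$.

*Invariant.* We show that for each $j\le l$ there are a witness $s_j$, with representative $v_j=\mathrm{rep}_j(s_j)$, and a vector $g_j$ such that
$$\mathrm{score}_j(v_j,s_j)+a_j\varphi(g_j)\le c_j^*+2\rho+b_j,\tag{4}$$
$$\|s_j-g_j-z_j^*\|\le b_j.\tag{5}$$
The vector $g_j$ records the accumulated rounding of the witness. For $j=0$, take the root and $g_0=0$.

The right side of (4) is at most $B+E\le2B$, and every term on the left is non-negative. Lemma 1(2) gives $\|z(v_j)-s_j\|\le r$ and $\|g_j\|\le r$. Together with (5), the invariant implies
$$\|z(v_j)-z_j^*\|\le2re^{K_xt_j}\le E,\qquad c_N(v_j)\le c_j^*+E.\tag{6}$$

*Propagation.* Let $j<l$. Apply the next primitive of the reference to $v_j$, obtaining $v'$. By (6) and Grönwall's inequality, after time $t$ along this primitive the two states are within $2re^{K_x(t_j+t)}\le E$. The edge therefore stays in $\mathbb X_f$. The two state–cost increments differ in norm by at most
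$$\int_0^{t_{j+1}-t_j}K_x\,2re^{K_x(t_j+t)}\,dt=b_{j+1}-b_j.\tag{7}$$

*Rounding.* Let $p=s_j+z(v')-z(v_j)$. Since $p$ is a convex combination of the corners of its cell, there is a random corner $s'$ with mean $p$. Put $\xi=s'-p$ and $g'=g_j+\xi$. Then $\|\xi\|\le\rho\sqrt n$ and $z(v')-s'=z(v_j)-s_j-\xi$. Applying Lemma 1(1) twice, and then (4) and (7), gives
$$\begin{aligned}
\mathbb E\big[\mathrm{score}_{j+1}(v',s')+a_{j+1}\varphi(g')\big]
&\le c_N(v')+a_j\varphi(z(v_j)-s_j)+a_j\varphi(g_j)\\
&\le c^*_{j+1}+2\rho+b_{j+1}.
\end{aligned}$$
Let $(s_{j+1},g_{j+1})$ be an outcome whose value is at most the mean. Since
$$s_{j+1}-g_{j+1}=s_j-g_j+z(v')-z(v_j),$$
inequality (5) at $j+1$ follows from (7).

*Pruning.* We have shown (4) and (5) at $j+1$ with $v'$ in place of $v_{j+1}$. As above, they imply $\|z(v')-s_{j+1}\|\le r$ and that all costs of $v'$ are at most $B+E\le2B$. So $v'$ is offered to $s_{j+1}$ and admitted. The final representative of $s_{j+1}$ has no larger score, whatever other offers are made. It therefore satisfies (4), which completes the induction for both variants.

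At $j=l$, inequality (6) and the goal clearance put $x(v_l)$ in $\mathbb X_G$. By (6), each cost of $v_l$ exceeds that of the reference by at most $E$. Removing dominated outputs preserves the cover. ∎

### C. Proof for Corollary 1

Suppose each of at most $k$ control–duration pairs is changed by at most $\nu$. By Grönwall's inequality and $\|F\|\le M$, there is a constant $L$, independent of the plan, such that the new trajectory stays within $L\nu$ of the old one, and its endpoint and costs move by at most $L\nu$.

Choose $\nu$ with $L\nu\le\gamma/2$ and $Ee^{K_xk\nu}\le E+\gamma/2$. By compactness and full support, almost surely the samples eventually form a $\nu$-net of $\mathbb U\times[0,T_{\rm prop}]$.

From then on, every plan in the statement has an $(E+\gamma/2)$-clear library counterpart. Its duration is at most $T+k\nu$, and its costs are larger by at most $\gamma/2$. Apply Theorem 1 with horizon $T+k\nu$. ∎

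### D. Proof for Lemma 2

The Bárány–Grinberg theorem [17] states the following. If sets $V_0,V_1,\dots$ lie in the unit ball of a norm on $\mathbb R^D$ and each has $0$ in its convex hull, then one vector can be chosen from each so that all partial sums have norm at most $2D$. We use it with $D=d+N$.

Let $Z^*(t)$ be the state–cost vector of $\pi^*$ and $T^*$ its duration. Put $l=\lfloor T^*/h\rfloor$ and $x_j=\pi^*(jh)$. Let $\tilde u(t)$ be a nearest point of $\mathbb U_0$ to the control of $\pi^*$, with ties broken in a fixed order. For $j<l$, set
$$\bar F_j=\frac1h\int_{jh}^{(j+1)h}F(x_j,\tilde u(t))\,dt\ \in\ \mathrm{conv}\,F(x_j,\mathbb U_0).$$
The increment of $Z^*$ over this step is within $h(K_xMh+K_u\eta)$ of $h\bar F_j$.

The sets $\{h(F(x_j,u)-\bar F_j):u\in\mathbb U_0\}$ lie in the ball of radius $2Mh$ and have $0$ in their convex hulls. Hence there are $u_j\in\mathbb U_0$ with
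$$\Big\|\sum_{j<i}h\big(F(x_j,u_j)-\bar F_j\big)\Big\|\le4DMh\qquad(i\le l).$$

Let $Z$ be the state–cost trajectory driven by the $u_j$, and let $e_j=\|Z(jh)-Z^*(jh)\|$. The increment of $Z$ over step $j$ is within $hK_x(e_j+Mh)$ of $hF(x_j,u_j)$. Therefore
$$e_i\le4DMh+T(2K_xMh+K_u\eta)+K_xh\sum_{j<i}e_j .$$
The discrete Grönwall inequality gives $e_i\le\Delta-Mh$. Finally, $Z$ moves by at most $Mh$ within a step, and $Z^*$ moves by at most $Mh$ on $[lh,T^*]$. ∎

### E. Proof for Theorem 2

Let $T\ge T_0$. Take $B\ge2MT_0$ so large that $\mathbb X_f$ lies in a cube of side $2B$, and suppose $E+\Delta\le B/2$. Lemma 2 turns each $(E+\Delta)$-clear plan of duration at most $T_0$ into an $E$-clear library plan with costs at most $B$. By Theorem 1, the output $(E+\Delta)$-covers the original plans. The number of propagations is at most $k(4B/\rho)^n|\mathbb U_0|$.

For part 1, take $T=T_0$ and
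$$k=\Theta(1/\varepsilon),\qquad\eta=\Theta(\varepsilon),\qquad\rho=\Theta\big(\varepsilon^{3/2}/\sqrt{\ln(1/\varepsilon)}\big),$$
with constants chosen so that $E+\Delta\le\varepsilon$. Substitution gives the stated count.

For part 2, round $i$ has $E+\Delta\le2^{-i+o(i)}$. For large $i$, the conditions above hold and $E+\Delta\le\delta$. The first $i$ rounds use at most $2^{\alpha i+o(i)}$ propagations. So after $P$ propagations, a round with $i\ge(1/\alpha-o(1))\log_2P$ has finished. ∎

### F. Proof for Theorem 3

We surround a reference node with competitors, leaving a paraboloid-shaped hole around it. Heredity implies that a node just inside the hole can survive at only a few positions. Random translations remove all such nodes. The hole can then be enlarged by one level, and the process repeats.

**Step 1: Coordinates.** Let $\tau(q)=\lfloor\log_2((4q)^nq^2)\rfloor+1$. Let $q$ be the largest integer with $2q^2\tau(q)\le k-2$, and write $\tau=\tau(q)$. For $k\ge k_0$ we have $q\ge1$ and $q=\Omega(\sqrt{k/\ln k})$. Put $G=\lceil1/\varepsilon\rceil$. For small enough $\kappa$, the hypothesis gives
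$$W\le\frac{(qG)^n}{20\sqrt n}.\tag{8}$$

We work with points $p=(z,y)\in\mathbb Z^n\times\mathbb Z$. We call $z$ the *horizontal part*, $y$ the *height*, and $\lambda(p)=y+\|z\|^2$ the *level*. Let $Ap\in\mathbb R^{d+N}$ be the state–cost vector whose key is $126N\varepsilon z/q$ and whose costs sum to $4N\varepsilon y/q^2$. The map $A$ is linear and injective.

There is a constant $C\ge1$, depending only on $d$ and $N$, such that whenever $|y|\le20q^2$,
$$\|Ap\|_\infty\le C\varepsilon\ \text{ if }\|z\|_\infty\le6q,\qquad\|Ap\|_\infty\le C\ \text{ if }\|z\|_\infty\le5q(G+1).$$
Let $\mathbf 1_c$ be the vector with state $0$ and all costs $1$. In layer $j$, identify $p$ with the state–cost vector
$$Ap+C\Big(1+\frac{j-1}{k}\Big)\mathbf 1_c .$$
The rule then acts hereditarily on the sets of integer points used below. Take $B=9C$, $x_G=4Ce_1$ and $\mathbb U=[-6C,6C]^d\times[0,2C]^N$.

Define the following sets:

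- the *windows* $\mathcal O=\{0,5q,\dots,5q(G-1)\}^n\times\{0\}$;
- the *shifts* $\mathcal Z=\{0,\dots,q-1\}^n\times\{0,\dots,q^2-1\}$;
- the block $Q=\{\|z\|_\infty\le3q,\ |y|\le2q^2\}$;
- for $1\le i\le q^2$, the set $\Omega_i=\{\|z\|_\infty\le3q,\ -2q^2\le y\le7q^2,\ \lambda\ge i\}$.

Call $\theta=(z,y)$ *critical* if $0\le\lambda(\theta)<q^2$ and $y\ge-q^2$. A critical point has $\|z\|<2q$ and $|y|\le q^2$. There are at most $(4q)^nq^2<2^\tau$ critical points, and $\theta+\zeta'-\zeta\in Q$ for each of them and all shifts $\zeta,\zeta'$.

For critical $\theta=(z,y)$, define the linear form $\psi_\theta(z',y')=y'+2\langle z,z'\rangle$. Then
$$\lambda\big(\theta+(z',y')\big)=\lambda(\theta)+\psi_\theta(z',y')+\|z'\|^2.\tag{9}$$
The form is integer-valued and takes at most $5\sqrt n\,q^2$ values on $\mathcal Z$.

**Step 2: Few positions are safe.** For a window $o$ and a critical $\theta$, let
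$$\Gamma(o,\theta)=\big(o+\Omega_{\lambda(\theta)+1}\big)\ \cup\bigcup_{o'\in\mathcal O\setminus\{o\}}(o'+Q).$$
For $2\le j\le k-1$, call a shift $\zeta$ *safe for $(j,o,\theta)$* if $R_j$ retains $\zeta+o+\theta$ from the set
$$\{\zeta+o+\theta\}\ \cup\ \big(\zeta+\Gamma(o,\theta)\big).\tag{10}$$
Let $W_j(o)$ be the largest number, over all critical $\theta$, of safe shifts that share one value of $\psi_\theta$. We claim that
$$\sum_{o\in\mathcal O}W_j(o)\le W.\tag{11}$$

For each window $o$, choose a maximizing $\theta_o$ and a maximizing set of shifts. Let $\mathcal C$ consist of all the resulting points $\zeta+o+\theta_o$. They are distinct, because the horizontal coordinates of $\zeta+\theta_o$ lie in $(-2q,3q)$.

Fix $p=\zeta+o+\theta_o\in\mathcal C$, and let $p'=\zeta'+o'+\theta_{o'}$ be another point of $\mathcal C$.

- If $o'\ne o$, then $p'\in\zeta+o'+Q$.
- If $o'=o$, then $\zeta'-\zeta$ is a nonzero vector on which $\psi_{\theta_o}$ vanishes, so its horizontal part is nonzero. By (9), the point $\theta_o+\zeta'-\zeta\in Q$ has level at least $\lambda(\theta_o)+1$.

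In both cases $p'\in\zeta+\Gamma(o,\theta_o)$. Thus $\mathcal C$ is a subset of the set (10) from which $p$ is retained, and heredity gives $p\in R_j(\mathcal C)$. This holds for every $p\in\mathcal C$, so $|\mathcal C|\le W$. This proves (11).

**Step 3: Choice of window and shifts.** By (11), some window $o$ has $\sum_jW_j(o)\le(k-2)W/G^n$. Fix this window. Call a layer *light* if $W_j(o)\le2W/G^n$. At least $(k-2)/2\ge q^2\tau$ of the layers $2,\dots,k-1$ are light. Divide these $k-2$ layers into $q^2$ consecutive *phases*, each containing at least $\tau$ light layers.

Draw $\zeta_2,\dots,\zeta_{k-1}$ independently and uniformly from $\mathcal Z$. At a light layer, $\zeta_j$ is safe for $(j,o,\theta)$ with probability at most
$$\frac{5\sqrt n\,q^2\cdot2W/G^n}{q^{n+2}}\le\frac12,$$
by (8). There are fewer than $2^\tau$ critical points. A union bound therefore gives shifts with the following property, and we fix them.

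> $(*)$ For every critical $\theta$, phase $\lambda(\theta)+1$ contains a layer $j$ at which $\zeta_j$ is not safe for $(j,o,\theta)$.

**Step 4: Libraries.** Put $\zeta_1=0$, and call $p-\zeta_j$ the *offset* of a node $p$ in layer $j$. Let $J=(2qe_1,10q^2)$ and $H=(0,5q^2)$. The *sources* are the offsets $o-J$ and $o'-J-H$ for $o'\in\mathcal O\setminus\{o\}$. All primitives are constant controls.

- $\mathcal U_1$ has primitives of duration $1$ that lead to $o$ and to each source.
- For $j$ in phase $i$, $\mathcal U_j$ has one primitive of duration $1/k$ for each $\omega\in\{0\}\cup(J+\Omega_i)$. Its state–cost displacement is $A(\zeta_j-\zeta_{j-1}+\omega)+(C/k)\mathbf 1_c$, so it adds $\omega$ to the offset. We call it a *jump* if $\omega\ne0$.
- $\mathcal U_k$ has one primitive, of duration $1$ and cost zero. It carries the state of a *target* in layer $k-1$ to $x_G$. The target offset will be $o$ or a source, and is chosen in Step 5.

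Since $\varepsilon\le1/k$, all these controls lie in $\mathbb U$. Before layer $k$, states have sup norm at most $2C$ and costs are at most $4C$. Hence no edge leaves $\mathbb X_f$, and only layer $k$ can meet the goal. The plan that keeps the target offset throughout is an $\varepsilon$-clear library plan, with duration at most $3$ and costs at most $B$.

The sources have height $-10q^2$ or $-15q^2$, and a jump raises the height by at least $8q^2$. By induction, every offset in layers $1,\dots,k-1$ is of one of four kinds:

- (a) a source, which arises after layer $1$ only from itself;
- (b) $o+\theta$ with $\lambda(\theta)\ge0$, created in layer $1$ or by a jump from $o-J$;
- (c) an offset created by a jump from another source, whose horizontal distance from $o$ is at least $2q$;
- (d) an offset created by a jump from a non-source, whose height is at least $q^2$.

Every non-source has height at least $-7q^2$.

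**Step 5: Failure.** Suppose a retained node in layer $k-1$ extends to a plan that $\varepsilon$-covers the target's plan. Let $(z,y)$ be its offset minus the target offset.

Its state is within $\varepsilon$ of the target's, and each cost difference is at most $\varepsilon$. The cost differences sum to $4N\varepsilon y/q^2$, so $y\le q^2/4$. Since $y\ge-15q^2$, their sum is at least $-60N\varepsilon$, so their absolute values sum to at most $62N\varepsilon$. The keys therefore differ by at most $63N\varepsilon$, and we obtain
$$y\le q^2/4,\qquad\|z\|\le q/2.\tag{12}$$

Run the rule through layer $k-1$. There are two cases.

*Some source has been dropped.* It never reappears, and we make it the target. The other sources are at horizontal distance at least $5q$ from it. Every non-source is higher by at least $3q^2$. So no retained node satisfies (12).

*All sources survive.* We make $o$ the target. Let $\theta$ be critical, put $i=\lambda(\theta)+1$, and take the layer $j$ given by $(*)$. Since $Q+H\subseteq\Omega_i$, the jumps from the sources generate all of $\zeta_j+\Gamma(o,\theta)$ in that layer. If the offset $o+\theta$ were retained there, heredity would make $\zeta_j$ safe. So this offset is absent from layer $j$. It cannot be created again, because $\theta\notin\Omega_{i'}$ for $i'\ge i$, and offsets of kinds (c) and (d) differ from $o+\theta$. Thus layer $k-1$ contains no offset $o+\theta$ with $\theta$ critical.

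Offsets of kinds (a), (c) and (d) violate (12). An offset $o+\theta$ of kind (b) that satisfies (12) has $0\le\lambda(\theta)\le q^2/2$ and height at least $-q^2/4$. Then $\theta$ is critical, which we have just excluded.

In both cases the output fails to $\varepsilon$-cover the target's plan. ∎
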